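# Partial Identification of Continuous Treatment Effects via Cross-World Correlation: The Exact Cost of Relaxing Rank Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatment is a continuous dose, leading instrumental variable results assume that individuals keep their dose rank under every assignment. Equivalently, the cross-world correlation $\rho$ between potential treatments equals its upper Fréchet–Hoeffding bound $U_\rho$. This article determines how much identification survives when one knows only that $\rho\ge U_\rho-\delta$. We consider bounded variables, smooth positive densities, and response curves with $s$ bounded derivatives.

For a binary assignment and rank-invariant outcomes, we characterize the sharp identified set under any correlation range. If the two dose distribution functions have common support and meet only transversally, the identified set for the average treatment effect (ATE) has width at most of order
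$$\delta^{s/(2s+3)}\{\log(1/\delta)\}^{(s+3)/(2s+3)}.$$
For generic pairs of doses, this order is attained at every smooth distribution that is compatible with $\rho=U_\rho$ and leaves the derivative bounds slack. Knowing $\rho$ exactly does not improve it, and neither does ruling out defiers. Without a known derivative bound, the set does not shrink to a point as $\delta\downarrow0$. For a continuous assignment with large support and unrestricted outcome heterogeneity, the exact order under analogous conditions is $\delta^{s/(2s+3)}$.

## 1. Introduction

Compliance in a randomized experiment is often a matter of degree: patients take part of a prescription, and trainees attend part of a course. Instrumental variable (IV) methods can recover the dose–response curve in such studies. Imbens and Newey (2009) show how to do so with a continuous instrument. Torgovitsky (2015) and D'Haultfœuille and Février (2015) show that a binary instrument suffices when outcomes are also rank invariant. All three results require *first-stage rank invariance*: whoever takes the larger dose under one assignment also takes the larger dose under any other. Randomization does not justify this assumption, and heterogeneous reactions to encouragement typically violate it.

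Tian, Liu, Liu and Wu (2026) propose the cross-world correlation $\rho=\operatorname{Corr}(T(0),T(1))$ as a sensitivity parameter for binary treatments, and they ask for extensions to multivalued ones. In their setting, $\rho=U_\rho$ is monotonicity, and the bounds on the local average treatment effect (LATE) widen at most linearly in $U_\rho-\rho$. For a continuous dose, the same endpoint is first-stage rank invariance. Their parameter therefore lets us ask whether the three identification results above are approximately true when their key assumption is approximately true.

This article makes three contributions. Throughout, we assume bounded variables, smooth positive densities, and response curves with $s$ bounded derivatives.

First, for a binary assignment and rank-invariant outcomes, we characterize the sharp identified set under any correlation range. When the dose distributions have common support and meet transversally, we bound its diameter as a function of $\delta$, the permitted shortfall of $\rho$ from $U_\rho$. The bound allows defiers and places no structure on the first stage.

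Second, we show that this bound has the exact order, including its logarithmic factor. The matching lower bound holds for generic pairs of doses at every smooth distribution that is compatible with rank invariance and has slack derivative bounds. For Lipschitz responses, the width is of order $\delta^{1/5}\{\log(1/\delta)\}^{4/5}$. Ignoring the logarithm, halving the width requires a 32-fold reduction in $\delta$. Without a known derivative bound, identification is discontinuous at $\rho=U_\rho$.

Third, we obtain the corresponding result for the Imbens–Newey model with a large-support assignment. Its exact order has the same power of $\delta$ and no logarithm.

The work relates to three strands of the literature. The first relaxes monotonicity for binary treatments, through the defier share (Noack, 2021), disagreement rates (Kolesár, Montiel Olea and Roth, 2025), or the cross-world correlation (Tian et al., 2026).

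The second extends identification for continuous treatments. Ishihara (2021) obtains bounds when the dose distributions do not cross, while retaining a rank-invariant first stage. Tan, Blanchet and Syrgkanis (2026) derive sharp bounds in selection models with a scalar unobservable. Chernozhukov et al. (2024) replace rank invariance by a copula restriction.

The third allows general first-stage heterogeneity. Kasy (2011) and Hoderlein et al. (2017) show that control function identification can then fail, and Gunsilius (2019) approximates bounds numerically. To our knowledge, no earlier result gives the size of the identified set between exact rank invariance and an unrestricted first stage.

Several ideas are borrowed. Iterating the quantile map toward a crossing point is due to Torgovitsky and to D'Haultfœuille and Février. Our interpolation inequality is standard in optimal recovery (Donoho, 1994). The construction for continuous assignments exploits the dependence between outcomes and first-stage slopes isolated by Hoderlein et al.

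Section 2 gives the setup, Section 3 the results, and Section 4 an illustration. Section 5 concludes. All proofs are in the Supplementary Material.

## 2. Setup

Let $Z$ be the assignment, $T$ the dose received, and $Y\in[0,1]$ the outcome. Potential treatments are $T(z)$ and potential outcomes are $Y(t,z)$, with $T=T(Z)$ and $Y=Y(T,Z)$.

**Assumption 1 (Exclusion Restriction).** $Y(t,z)=Y(t)$ for all $t$ and $z$.

**Assumption 2 (Random Assignment).** $Z$ is independent of $\{T(\cdot),Y(\cdot)\}$.

The estimands are the dose–response curve $\mu(t)=\mathbb E\,Y(t)$ and the ATE $\tau(t_0,t_1)=\mu(t_0)-\mu(t_1)$. The *width* of an identified set is its diameter.

Until Subsection 3.4, $Z\in\{0,1\}$, both values have positive probability, and $T\in[0,1]$. Fix an integer $s\ge1$ and a constant $L>0$. Let $\mathcal G(s,L)$ be the set of continuous functions $g:[0,1]^2\to[0,1]$ such that:

- each $g(t,\cdot)$ is an increasing bijection of $[0,1]$;
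- each $g(\cdot,e)$ is $C^s$, with $|\partial_t^jg|\le L$ for $1\le j\le s$.

**Assumption 3 (Rank-Invariant Outcomes).** $Y(t)=g(t,\varepsilon)$, where $g\in\mathcal G(s,L)$ and $\varepsilon$ is uniform on $[0,1]$.

The dependence between $\varepsilon$ and $(T(0),T(1))$ is unrestricted. We write $\mu_g$ and $\tau_g$ for the estimands implied by $g$.

Given $Z=z$, let $F_z$, $f_z$, $Q_z$ and $\sigma_z$ be the distribution function, density, quantile function and standard deviation of $T$. Let $H_z(y\mid t)=\Pr(Y\le y\mid T=t,Z=z)$.

**Assumption 4 (Regular Observed Distribution).** Each $f_z$ is positive and $C^\infty$ on $[0,1]$, and $f_0(t)\ne f_1(t)$ whenever $F_0(t)=F_1(t)$. Each $H_z$ is $C^\infty$ on $[0,1]^2$, with $H_z(0\mid t)=0$ and $\partial_yH_z>0$.

Call $t$ a *crossing point* if $F_0(t)=F_1(t)$. There are finitely many, and they include 0 and 1. They are the fixed points of the quantile map
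$$\pi=Q_1\circ F_0,$$
and $\pi'\neq1$ at each of them. The *orbit* of $t$ is the countable set $\{\pi^m(t):m\in\mathbb Z\}$.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that does not depend on $\delta$ or on tuning parameters. We write $a\asymp b$ if also $b\lesssim a$.

## 3. Partial Identification under Cross-World Correlation Restrictions

### 3.1 Cross-World Correlation and Dose Ranks

Let $V_z=F_z(T(z))$ be an individual's dose rank under assignment $z$. The largest possible value of $\rho$ is the identified quantity $U_\rho=\operatorname{Corr}(Q_0(V),Q_1(V))$, where $V$ is uniform. Define
$$m(u)=\Pr(V_0\le u<V_1)=\Pr(V_1\le u<V_0),$$
the share of individuals who pass rank $u$ in a given direction. Let $\bar f_z=\sup f_z$.

**Proposition 1.** If the densities $f_z$ are bounded above and away from zero on their interval supports, then
$$U_\rho-\rho\asymp\mathbb E(V_1-V_0)^2,\qquad \int_0^1m(u)^2\,du\le\sigma_0\sigma_1\bar f_0\bar f_1\,(U_\rho-\rho).$$
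In particular, $\rho=U_\rho$ if and only if $V_0=V_1$ almost surely.

**Assumption 5 (Cross-World Correlation Restriction).** $\rho\in[\rho_l,\rho_u]$, where $\rho_l\le\rho_u\le U_\rho$.

Put $\delta=U_\rho-\rho_l$ and
$$\omega(\delta)=\delta^{s/(2s+3)}\{\log(1/\delta)\}^{(s+3)/(2s+3)}.$$
Table 1 summarizes the results.

**Table 1. Main Results**

| Assignment | Treatment | Outcome model | Width as $\delta\downarrow0$ |
|---|---|---|---|
| Binary | Binary | Binary (Tian et al., 2026) | LATE: $O(\delta)$ |
| Binary | Continuous | Rank invariant, $s$ bounded derivatives | ATE: $\asymp\omega(\delta)$ |
| Binary | Continuous | Rank invariant, no known derivative bound | ATE: $\asymp1$ |
| Continuous | Continuous | $s$ bounded derivatives | ATE: $\asymp\delta^{s/(2s+3)}$ |

*Notes:* Every row is point identified at $\delta=0$. The last three rows hold under the conditions of Theorem 2, Corollary 1 and Theorem 3, respectively.

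### 3.2 The Sharp Identified Set

Let $\Theta$ be the set of functions $g$ that can generate the observed distribution under Assumptions 1–3 and 5.

For a candidate $g$, let $\varepsilon_g$ solve $Y=g(T,\varepsilon_g)$. Let $Q^g_z(\cdot\mid e)$ be the quantile function of $T$ given $\varepsilon_g=e$ and $Z=z$. For independent uniform variables $V$ and $\varepsilon$, define
$$\rho_+(g)=\operatorname{Corr}\{Q_0^g(V\mid\varepsilon),Q_1^g(V\mid\varepsilon)\},\qquad \rho_-(g)=\operatorname{Corr}\{Q_0^g(V\mid\varepsilon),Q_1^g(1-V\mid\varepsilon)\}.$$
These are conditional Fréchet–Hoeffding bounds, and they depend only on $g$ and the observed distribution.

**Theorem 1 (Sharp Identified Set).** Under Assumption 4, a function $g\in\mathcal G(s,L)$ belongs to $\Theta$ if and only if

(i) $\varepsilon_g$ is uniform and independent of $Z$; and

(ii) $\rho_+(g)\ge\rho_l$ and $\rho_-(g)\le\rho_u$.

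Condition (i) is the IV quantile restriction of Chernozhukov and Hansen (2005). Condition (ii) is all that the correlation adds.

**Remark 1.** Assumption 3 can be weakened to rank similarity, under which the law of the rank of $Y(t)$ given $(T(0),T(1))$ does not depend on $t$. Drawing a single $\varepsilon$ from that law leaves $g$, $\rho$ and the observed distribution unchanged. Hence $\Theta$ is unchanged.

### 3.3 Exact Width of the ATE Bounds

Call $g_0$ a *regular benchmark* if:

- it generates the observed distribution with $V_0=V_1$;
- it is $C^\infty$ on $[0,1]^2$, with $\partial_eg_0>0$; and
- $|\partial_t^jg_0|<L$ on $[0,1]^2$ for $1\le j\le s$.

**Theorem 2 (Exact Width under a Binary Assignment).** Suppose that Assumption 4 holds.

(a) For $0<\delta\le1/2$, any $g,\tilde g\in\Theta$ satisfy
$$\sup_{t,e}|g(t,e)-\tilde g(t,e)|\le C\,\omega(\delta).$$
The constant depends only on $s$, $L$, $F_0$, $F_1$, a lower bound on $\partial_yH_z$, and an upper bound on the derivatives of $H_z$ up to order $s+1$.

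(b) Suppose also that a regular benchmark $g_0$ exists, that $t_0$ is not a crossing point, and that $t_1$ is not in the orbit of $t_0$. Then there are $c,\delta_0>0$ with the following property. For every $0<\delta\le\delta_0$ and every $\rho_u\in[\rho_l,U_\rho]$, the set $\Theta$ contains $g_+$ and $g_-$ such that
$$\tau_{g_+}(t_0,t_1)\ge\tau_{g_0}(t_0,t_1)+c\,\omega(\delta),\qquad \tau_{g_-}(t_0,t_1)\le\tau_{g_0}(t_0,t_1)-c\,\omega(\delta).$$

Under the conditions of (b), the identified set for $\tau(t_0,t_1)$ therefore has width $\asymp\omega(\delta)$.

Part (a) covers all average and quantile effects at once, and it does not require the data to be compatible with $\rho=U_\rho$. Part (b) includes $\rho_l=\rho_u$, so exact knowledge of $\rho$ gives the same order as a lower limit. For $\delta\le\delta_0$, it also shows that the sign of the benchmark effect is lost once $c\,\omega(\delta)$ exceeds its magnitude.

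For a binary treatment, Tian et al. find that the ATE bounds depend only on $\rho_u$ and tighten as $\rho_u$ falls. Near $U_\rho$, a continuous dose reverses these roles: the order of the width depends only on $\rho_l$, and it improves as $\rho_l$ rises.

**Corollary 1.** Suppose that the conditions of Theorem 2(b) hold.

(a) If $F_1\le F_0$ and $\rho_u=U_\rho$, the width remains $\asymp\omega(\delta)$ when monotonicity, $T(1)\ge T(0)$, is imposed.

(b) If $\mathcal G(s,L)$ is replaced by $\bigcup_{L'<\infty}\mathcal G(s,L')$, the ATE is point identified at $\delta=0$, but its width stays bounded away from zero as $\delta\downarrow0$.

**Remark 2 (A simpler outer set).** Define
$$B_{g,e}(u)=\Pr\{Y\le g(T,e),F_1(T)\le u\mid Z=1\}-\Pr\{Y\le g(T,e),F_0(T)\le u\mid Z=0\}.$$
Every $g\in\Theta$ satisfies
$$\int_0^1B_{g,e}(u)^2\,du\le\sigma_0\sigma_1\bar f_0\bar f_1\,\delta\quad\text{for all }e.\tag{1}$$
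The proof of Theorem 2(a) uses only (1) and condition (i) of Theorem 1. These two conditions thus define an outer set of optimal order that can be checked one quantile curve at a time.

### 3.4 Continuous Assignments

Now let $Z$ have a positive density on $[0,1]$, and let $Q(u,z)$ be the quantile function of $T$ given $Z=z$. We replace Assumptions 3–5 by the following.

**Assumption 6.**

(i) $Q$ is $C^\infty$ on $[0,1]^2$, with $\partial_uQ>0$ and $\partial_zQ>0$.

(ii) $Y(\cdot)$ is a random $C^s$ function from $[Q(0,0),Q(1,1)]$ to $[0,1]$, with $|Y^{(j)}|\le L$ for $1\le j\le s$.

(iii) For all $z,z'$, the correlation of $T(z)$ and $T(z')$ is within $\delta$ of its upper Fréchet–Hoeffding bound.

Individual response curves may now cross, and $T(\cdot)$ need not be monotone or continuous. In this setting, a regular benchmark is a representation of the observed distribution as
$$T(z)=Q(V,z),\qquad Y(t)=g_0(t,V,\varepsilon).$$
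Here $(V,\varepsilon)$ is uniform on $[0,1]^2$, and $g_0$ is a $[0,1]$-valued $C^\infty$ function on its closed domain, with $\partial_eg_0>0$ and $|\partial_t^jg_0|<L$ for $1\le j\le s$.

**Theorem 3 (Exact Width under a Continuous Assignment).** Suppose that Assumptions 1, 2 and 6 hold. Let $t_0\ne t_1$ satisfy the large-support condition $Q(1,0)<t_0,t_1<Q(0,1)$.

(a) The identified set for $\tau(t_0,t_1)$ has width at most $C\delta^{s/(2s+3)}$, where $C$ depends only on $Q,s,L,t_0,t_1$.

(b) If a regular benchmark exists, the width is at least $c\,\delta^{s/(2s+3)}$ for some $c>0$ and all small $\delta$. This remains true if $T(\cdot)$ is required to be increasing.

## 4. Illustration

Let $F_0(t)=t$ and $F_1(t)=t/(2-t)$. Then $\pi(t)=2t/(1+t)$, so under rank invariance the assignment doubles the odds $t/(1-t)$ of each dose. Let $(V_0,\varepsilon)$ have density $1+(1-2u)(1-2e)/2$, and let $V_1=V_0$ and $g_0(t,e)=e+te(1-e)/2$.

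Assumption 4 holds, and $g_0$ is a regular benchmark for any $L>1/8$. Theorem 2(b) applies to $\tau(3/4,1/2)=1/48$, because the odds ratio of these two doses is 3, which is not a power of 2.

The example gives an informal explanation of the rate. Comparing the two arms cannot detect a perturbation of the response that is periodic in $\log_2\{t/(1-t)\}$. At $\delta=0$, such a perturbation is excluded only because it oscillates infinitely often near 0 and 1.

When $\delta>0$, a pattern of height $r^s$ can be switched off at the place where its bumps have narrowed to width $r$. Hiding the switch requires moving a fraction $r$ of individuals by $r^{s+1}$ in rank, which costs $r^{2s+3}$ in correlation. About $\log(1/r)$ patterns can be stacked, each switched off at a different place. Their heights add and their costs add, which gives $\omega(\delta)$.

## 5. Conclusion

Under the regularity conditions above, identification of dose–response curves is stable under small violations of first-stage rank invariance, but with a slow modulus. The ATE width grows roughly as the $s/(2s+3)$ power of the shortfall in cross-world correlation, and this order cannot be improved. With a binary assignment, stability also depends on a known derivative bound, which the point identification theorems do not need.

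We have determined orders rather than sharp constants. Tangential crossings, designs with three or more discrete assignments, and inference remain open.

## Supplementary Material

### S1. Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Let $\Gamma(u,v)=\min(u,v)-\Pr(V_0\le u,V_1\le v)\ge0$. Hoeffding's covariance identity gives
$$\sigma_0\sigma_1(U_\rho-\rho)=\iint\Gamma(u,v)Q_0'(u)Q_1'(v)\,du\,dv,\qquad \tfrac12\mathbb E(V_1-V_0)^2=\iint\Gamma.$$
Since $Q_z'\asymp1$, the first claim follows.

For $v\ge u$, we have $\Gamma(u,v)=\Pr(V_0\le u,V_1>v)\ge m(u)-(v-u)$. For $v\le u$, we have $\Gamma(u,v)=\Pr(V_1\le v,V_0>u)\ge m(u)-(u-v)$. Because $m(u)\le\min(u,1-u)$, integrating over $|v-u|\le m(u)$ gives $\int\Gamma(u,v)\,dv\ge m(u)^2$. The second claim now follows from $Q_z'\ge1/\bar f_z$. ∎

**Proof of Theorem 1.** If $g\in\Theta$, then $\varepsilon_g=\varepsilon$, which gives (i). Given $\varepsilon=e$, the variable $T(z)$ has quantile function $Q_z^g(\cdot\mid e)$. Applying the Fréchet–Hoeffding bounds conditionally on $\varepsilon$ gives $\rho_-(g)\le\rho\le\rho_+(g)$, and hence (ii).

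Conversely, draw $(V,\varepsilon)$ uniformly and independently of $Z$. Set $Y(t)=g(t,\varepsilon)$ and $T(0)=Q^g_0(V\mid\varepsilon)$. Using an independent coin, set $T(1)$ equal to $Q_1^g(V\mid\varepsilon)$ or $Q_1^g(1-V\mid\varepsilon)$. By (i), this model reproduces the observed distribution. As the bias of the coin varies, $\rho$ covers $[\rho_-(g),\rho_+(g)]$, which meets $[\rho_l,\rho_u]$ by (ii). ∎

### S2. Proof of Theorem 2(a)

It suffices to treat small $\delta$. Set
$$h=\{\delta/\log(1/\delta)\}^{1/(2s+3)},\qquad \theta=h^s+h^{-3/2}\delta^{1/2}.$$

**Step 1: Interpolation.** For $g\in\Theta$,
$$B_{g,e}(u)=\Pr(\varepsilon\le e,V_1\le u<V_0)-\Pr(\varepsilon\le e,V_0\le u<V_1).$$
Thus $|B_{g,e}|\le m$, and Proposition 1 gives (1). Also,
$$B_{g,e}'(u)=H_1\{g(Q_1(u),e)\mid Q_1(u)\}-H_0\{g(Q_0(u),e)\mid Q_0(u)\},$$
so $B_{g,e}$ is bounded in $C^{s+1}$ uniformly in $g$ and $e$.

Let $B$ be bounded in $C^{s+1}$, and let $I\subset[0,1]$ be an interval of length $h$ containing $u$. The Taylor polynomial $p$ of $B$ at $u$, of degree $s$, satisfies $\|p\|_{L^2(I)}\le\|B\|_{L^2(I)}+Ch^{s+3/2}$. By scaling and the equivalence of norms on polynomials of degree $s$, we have $|p^{(i)}(u)|\lesssim h^{-i-1/2}\|p\|_{L^2(I)}$. Therefore
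$$|B'(u)|+h|B''(u)|\lesssim h^s+h^{-3/2}\|B\|_{L^2(I)}.\tag{S1}$$
When $s=1$, the bound on $B''$ is immediate from the $C^2$ bound.

**Step 2: The arms nearly agree at crossing points.** Let $t^*$ be a crossing point and $u^*=F_0(t^*)$. Apply (S1) to $B_{g,e}$ at $u^*$, for every $e$. Since $g(t^*,\cdot)$ is onto,
$$\sup_y|H_1(y\mid t^*)-H_0(y\mid t^*)|\lesssim\theta.$$
The second derivatives in $y$ are bounded. A difference quotient over an interval of length $\theta^{1/2}$ therefore gives
$$\sup_y|\partial_yH_1(y\mid t^*)-\partial_yH_0(y\mid t^*)|\lesssim\theta^{1/2}.\tag{S2}$$

**Step 3: A recursion.** Fix $g,\tilde g\in\Theta$ and $e$. Put $\Delta(t)=g(t,e)-\tilde g(t,e)$ and $B=B_{g,e}-B_{\tilde g,e}$, so that $\|B\|_2\lesssim\delta^{1/2}$. Then
$$B'(u)=\kappa_1(u)\Delta(Q_1(u))-\kappa_0(u)\Delta(Q_0(u)),\tag{S3}$$
where
$$\kappa_z(u)=\int_0^1\partial_yH_z\{\tilde g(Q_z(u),e)+x\Delta(Q_z(u))\mid Q_z(u)\}\,dx.$$
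Each $\kappa_z$ is uniformly Lipschitz, and $\kappa_z\asymp1$. By (S2),
$$|B'(u^*)|\lesssim\theta^{1/2}|\Delta(t^*)|,\qquad |\log\{\kappa_1(u)/\kappa_0(u)\}|\lesssim\theta^{1/2}+|u-u^*|.\tag{S4}$$

**Step 4: Summation along an orbit.** Take a dose $t$ that is not a crossing point, and let $t^*$ be a nearest crossing point. One of $\pi$ and $\pi^{-1}$ moves $t$ toward $t^*$. Denote its iterates by $x_0=t,x_1,x_2,\dots$.

Since $\pi'(t^*)\ne1$, compactness of the half-intervals between crossing points gives a constant $q\in(0,1)$ with $|x_{j+1}-t^*|\le q|x_j-t^*|$. Choose $n\asymp\log(1/\delta)$ with $q^n\le h^s$. Then $n\theta^{1/2}\to0$ as $\delta\to0$.

Let $u_j=F_0(x_j)$ if we iterate $\pi$, and $u_j=F_1(x_j)$ otherwise. In both cases $\{x_j,x_{j+1}\}=\{Q_0(u_j),Q_1(u_j)\}$. Hence (S3) gives
$$\Delta(x_j)=\lambda_j\Delta(x_{j+1})+O(|B'(u_j)|),\qquad \lambda_j=\{\kappa_1(u_j)/\kappa_0(u_j)\}^{\pm1}.$$
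By (S4), $\sum_{j<n}|\log\lambda_j|\lesssim1$. Moreover, $|\Delta(x_n)-\Delta(t^*)|\le2Lh^s$. Thus, for some $\Lambda\asymp1$,
$$\Delta(t)=\Lambda\Delta(t^*)+O\Big(h^s+\sum_{j<n}|B'(u_j)|\Big).\tag{S5}$$

We split the sum in two. First consider the indices with $|x_j-t^*|\ge h$. The orbit is monotone, and $|x_j-x_{j+1}|\ge(1-q)h$ for these indices. Intervals of length $h$ containing the corresponding $u_j$ therefore have bounded overlap. By (S1) and the Cauchy–Schwarz inequality, these indices contribute at most a constant times
$$R:=nh^s+h^{-3/2}(n\delta)^{1/2}\asymp\omega(\delta).$$

For the remaining indices, (S1) gives $|B'(u_j)|\le|B'(u^*)|+C\theta|x_j-t^*|/h$. The distances $|x_j-t^*|$ decrease geometrically from below $h$. By (S4), these indices contribute $O(n\theta^{1/2}|\Delta(t^*)|+\theta)$.

Now $\theta\le R$ and $n\theta^{1/2}\to0$. For small $\delta$, (S5) therefore yields
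$$|\Delta(t)|\lesssim|\Delta(t^*)|+R,\qquad|\Delta(t^*)|\lesssim|\Delta(t)|+R.$$

**Step 5: Conclusion.** The midpoint between two consecutive crossing points is nearest to both. Chaining through the finitely many midpoints gives $\sup|\Delta|\lesssim\inf|\Delta|+R$.

Finally, $\Pr\{Y\le g(T,e)\mid Z=0\}=e$, and the same holds for $\tilde g$. Hence $\int\kappa_0(u)\Delta(Q_0(u))\,du=0$. The continuous function $\Delta$ must vanish somewhere, so $\sup|\Delta|\lesssim R$. ∎

### S3. Proofs of Theorem 2(b) and Corollary 1

Let $(a,b)$ be the interval between consecutive crossing points that contains $t_0$. Interchanging the arms if necessary, assume that $\pi(t)>t$ on $(a,b)$. Under the benchmark,
$$K(e\mid u):=\Pr(\varepsilon\le e\mid V_0=u)=H_z\{g_0(Q_z(u),e)\mid Q_z(u)\},\qquad z=0,1.$$
The density $k(u,e)=\partial_eK(e\mid u)$ is smooth and positive on $[0,1]^2$, and $\int k(u,e)\,du=1$.

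Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$. For $\varphi\in C_c^\infty(a,b)$, put
$$d(u)=\varphi(Q_1(u))-\varphi(Q_0(u)),\qquad D(u)=\int_0^ud.$$
The next lemma turns $\varphi$ into a model that reproduces the observed distribution exactly.

**Lemma S1.** There is $\alpha_0>0$ with the following property. If $\|\varphi\|_{C^s}\le\alpha_0$ and $\zeta=\|D\|_2+|D(1)|$, then some $g\in\mathcal G(s,L)$ satisfies condition (i) of Theorem 1, together with
$$U_\rho-\rho_+(g)\lesssim\zeta^2,\qquad U_\rho-\rho_-(g)\gtrsim1,$$
and, uniformly in $t$,
$$\mu_g(t)-\mu_{g_0}(t)=\varphi(t)\int_0^1\chi(e)\,\partial_eg_0(t,e)\,de+O\{\varphi(t)^2+\|\varphi\|_1+\zeta\}.\tag{S6}$$
If only $\|\varphi\|_\infty\le\alpha_0$, the same conclusions hold with $\zeta=\|d\|_1$ and with $g\in\mathcal G(s,L')$ for some finite $L'$.

**Proof.** Fix a smooth, nondecreasing, nonconstant function $\xi$ whose derivative has compact support in $(a,b)$. Then $\hat\xi=\xi\circ Q_1-\xi\circ Q_0$ is nonnegative and not identically zero. For a scalar $\beta$, set
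$$\gamma(t,e)=e+\chi(e)\varphi(t)+\beta\xi(t),\qquad\gamma_z=\gamma(Q_z(u),e),\qquad A_z(u,e)=K(\gamma_z\mid u).$$
Then
$$A_1-A_0=\kappa\,\{\chi(e)d(u)+\beta\hat\xi(u)\},\qquad\kappa=\int_0^1k\{u,(1-x)\gamma_0+x\gamma_1\}\,dx.\tag{S7}$$
Since $\varphi'$ is bounded, $\kappa$ and its partial derivatives in $e$ and $\beta$ are bounded and Lipschitz in $u$, uniformly. For any $\nu$ that is bounded and Lipschitz in this way, integration by parts gives
$$\Big|\int_0^u\nu\,d\Big|\lesssim|D(u)|+\|D\|_1.\tag{S8}$$

*Balancing the arms.* Let $\Phi(e,\beta)=\int_0^1(A_1-A_0)\,du$, for $e$ in a compact neighborhood of the support of $\chi$ inside $(0,1)$. For small $\alpha_0$ and $|\beta|$,
$$\partial_\beta\Phi=\int k(u,e)\hat\xi(u)\,du+O(\alpha_0+|\beta|)\gtrsim1.$$
By (S7) and (S8), $|\Phi(e,0)|\lesssim\zeta$ and $|\partial_e\Phi|\lesssim\zeta+|\beta|$. Also $\zeta\lesssim\alpha_0$. Hence $\Phi(e,\beta)=0$ has a unique small solution $\beta(e)$. It is smooth, vanishes off the support of $\chi$, and satisfies $|\beta|+|\beta'|\lesssim\zeta$. Extend it by zero, and use $\beta=\beta(e)$ from now on.

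*The model.* For small $\alpha_0$, each $\gamma(t,\cdot)$ is an increasing diffeomorphism of $[0,1]$. Moreover, $a_z:=\partial_eA_z\asymp1$, where the derivative includes the dependence through $\beta(e)$. Let
$$A(e)=\int A_0\,du=\int A_1\,du,$$
and define $g$ by $g(t,A(e))=g_0(t,\gamma(t,e))$. Since $\|\gamma(\cdot,e)-e\|_{C^s}\lesssim\alpha_0$ and the derivative bounds on $g_0$ are slack, $g\in\mathcal G(s,L)$.

Draw $\eta$ with distribution function $A$. Given $\eta=e$, draw $V_0$ and $V_1$ comonotonically, with densities $a_z(\cdot,e)/A'(e)$. Set $\varepsilon=A(\eta)$ and $T(z)=Q_z(V_z)$.

The pair $(V_z,\eta)$ has density $a_z$. So $V_z$ is uniform, and given $V_z=u$ the variable $\gamma(T(z),\eta)$ has distribution function $K(\cdot\mid u)$. It follows that $Y(t)=g(t,\varepsilon)=g_0(t,\gamma(t,\eta))$ reproduces the observed distribution. This gives condition (i).

*The correlation.* The conditional densities of $V_0$ and $V_1$ are $\asymp1$. Differentiating (S7) in $e$ and applying (S8) therefore gives
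$$|V_1-V_0|\lesssim\Big|\int_0^{V_0}(a_1-a_0)(u,\eta)\,du\Big|\lesssim|D(V_0)|+\zeta.\tag{S9}$$
By Proposition 1, $U_\rho-\rho_+(g)\lesssim\zeta^2$. If instead $V_0$ and $V_1$ are drawn independently given $\eta$, then $\mathbb E(V_1-V_0)^2\ge\mathbb E\operatorname{Var}(V_0\mid\eta)\gtrsim1$. Thus $U_\rho-\rho_-(g)\gtrsim1$.

*The mean.* We have
$$A'(e)=\int k(u,\gamma_0)\,\partial_e\gamma_0\,du=1+O(\|\varphi\|_1+\zeta).$$
A Taylor expansion in $\mu_g(t)=\int g_0(t,\gamma(t,e))A'(e)\,de$ gives (S6).

For the last assertion, replace (S8) by $|\int_0^u\nu\,d|\le\|\nu\|_\infty\|d\|_1$. The derivatives of $\varphi$ were used only in (S8) and to check the bound $L$. ∎

**Proof of Theorem 2(b).**

*Step 1: Uniform control of the iterates.* Let $\ell_m=(\pi^m)'(t_0)$. Choose a closed interval $I\subset(a,b)$ centered at $t_0$ with $\pi(I)\cap I=\emptyset$. The intervals $\pi^m(I)$, $m\in\mathbb Z$, are then disjoint.

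We use the linearization theorem of Sternberg (1957): a $C^\infty$ map of the line with a fixed point at which its derivative lies in $(0,1)$ is locally $C^\infty$-conjugate to its linear part. Apply it to $\pi$ at $b$ and to $\pi^{-1}$ at $a$, extending the maps smoothly beyond $[0,1]$ if needed.

For large $m$, this gives $\pi^m=\phi_1(\lambda^m\phi_2)$ on $I$, where $\phi_1,\phi_2$ are fixed smooth diffeomorphisms and $\lambda=\pi'(b)$. A similar representation holds for large $-m$. Consequently $\ell_m\to0$ geometrically as $|m|\to\infty$. Moreover, uniformly in $m$ and for $1\le i\le s+1$,
$$(\pi^m)'\asymp\ell_m\ \text{ and }\ |(\pi^m)^{(i)}|\lesssim\ell_m\ \text{ on }I,\qquad|(\pi^{-m})^{(i)}|\lesssim\ell_m^{-i}\ \text{ on }\pi^m(I).\tag{S10}$$
The distance from $\pi^m(I)$ to $\{a,b\}$ is also $\asymp\ell_m$.

*Step 2: The perturbation.* Fix $M\ge2$ with $M^{-1}\le\pi'\le M$. Fix $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$ and $\int\psi=0$. For small $r>0$, let $w_j=M^jr$, and let $n\asymp\log(1/r)$ be the largest integer with $w_n\le r^{1/2}$.

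For $1\le j\le n$, let $m_j^+$ be the least positive integer $m$ with $\ell_m\le M^{-j}$, and let $m_j^-$ be the greatest negative one. Then $M^{-j-1}<\ell_{m_j^\pm}\le M^{-j}$, so these $2n$ indices are distinct. Also, $w_j\ell_m>r/M$ whenever $m_j^-\le m\le m_j^+$.

Let $\psi_{j,m}(t)=\psi\{(\pi^{-m}(t)-t_0)/w_j\}$, which is supported in $\pi^m(I)$. For a constant $\alpha\neq0$, define
$$\varphi=\alpha r^s\sum_{j=1}^n\ \sum_{m=m_j^-}^{m_j^+}\psi_{j,m}.$$
By (S10), $|\psi_{j,m}^{(i)}|\lesssim(w_j\ell_m)^{-i}$ for $1\le i\le s$. At any dose only one value of $m$ contributes, and the sum over $j$ is geometric. Hence $|\varphi^{(i)}|\lesssim|\alpha|r^{s-i}$. Also $\|\varphi\|_\infty\lesssim|\alpha|nr^s$. So $\|\varphi\|_{C^s}\le\alpha_0$ for a sufficiently small fixed $|\alpha|$.

Furthermore,
$$\varphi(t_0)=\alpha nr^s,\qquad\|\varphi\|_1\lesssim r^s\sum_jw_j\sum_m\ell_m\lesssim r^{s+1/2}.$$
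Since $t_1$ is not in the orbit of $t_0$ and $w_n\to0$, we have $\varphi(t_1)=0$ for small $r$.

*Step 3: The cost in correlation.* Because $\psi_{j,m}\circ\pi=\psi_{j,m-1}$, the inner sums telescope:
$$d=\alpha r^s\sum_{j=1}^n\big(\psi_{j,m_j^--1}-\psi_{j,m_j^+}\big)\circ Q_0.$$
These $2n$ bumps are supported in disjoint intervals of length $O(r)$. For each of them, $\int\psi=0$ and (S10) give
$$\int\psi_{j,m}(Q_0(u))\,du=\int\psi\Big(\frac{x-t_0}{w_j}\Big)f_0(\pi^m(x))\,(\pi^m)'(x)\,dx=O(w_j^2\ell_m)=O(rw_j).$$
The bumps lying entirely to the left of $u$ thus contribute $O(r^{s+1}\sum_jw_j)=O(r^{s+3/2})$ to $D(u)$. At most one further bump contributes. It does so only on a set of total length $O(nr)$, and its contribution is $O(r^{s+1})$. Hence
$$\zeta^2\lesssim nr^{2s+3},\qquad\|D\|_\infty\lesssim r^{s+1}.$$

*Step 4: Conclusion.* Take $r=c_1\{\delta/\log(1/\delta)\}^{1/(2s+3)}$ with $c_1$ small. For small $\delta$, Lemma S1 gives $\rho_+(g)\ge U_\rho-\delta=\rho_l$ and $\rho_-(g)\le\rho_l\le\rho_u$. So $g\in\Theta$ by Theorem 1.

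The remainder in (S6) is $o(nr^s)$, and therefore
$$\tau_g(t_0,t_1)-\tau_{g_0}(t_0,t_1)=\alpha nr^s\Big\{\int\chi(e)\,\partial_eg_0(t_0,e)\,de+o(1)\Big\}.$$
The integral is positive and $nr^s\asymp\omega(\delta)$. The two signs of $\alpha$ give $g_+$ and $g_-$. ∎

**Proof of Corollary 1.** (a) The upper bound follows from Theorem 2(a). For the lower bound, we show that the comonotone model just constructed has no defiers.

Let $J$ be the smallest interval containing the supports of $d$ and $\hat\xi$. The function $a_1-a_0$ vanishes outside $J$ and integrates to zero in $u$. By (S9), $V_1=V_0$ whenever $V_0\notin J$, and then $T(1)=\pi(T(0))\ge T(0)$.

Every bump of $d$ has $\ell_m\gtrsim r/w_n\ge r^{1/2}$. So $Q_0(J)$ is at distance $\gtrsim r^{1/2}$ from $\{a,b\}$, and $\pi(t)-t\gtrsim r^{1/2}$ on $Q_0(J)$. By (S9), $|V_1-V_0|\lesssim r^{s+1}$. Hence $T(1)>T(0)$ when $V_0\in J$ and $r$ is small.

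(b) Any two members of the identified set at $\delta=0$ lie in a common $\mathcal G(s,L')$. They coincide by Theorem 2(a), on letting $\delta\downarrow0$.

For $\delta>0$, take
$$\varphi(t)=\pm\alpha\sum_{|m|\le N}\psi\{(\pi^{-m}(t)-t_0)/w\}.$$
Then $\varphi(t_0)=\pm\alpha$ and $\|\varphi\|_1\lesssim\alpha w$, and $\varphi(t_1)=0$ for small $w$. By telescoping, $\|d\|_1\lesssim\ell_N+\ell_{-N-1}$, which tends to zero as $N\to\infty$.

Apply the last assertion of Lemma S1. First fix $\alpha$ and $w$ small enough that the leading term of (S6) dominates the terms $\varphi(t)^2$ and $\|\varphi\|_1$. For each small $\delta$, then take $N$ large. The two resulting models are admissible, and their ATEs differ by an amount $\gtrsim\alpha$, independently of $\delta$. ∎

### S4. Proof of Theorem 3

Define the rank $V_z$ by $T(z)=Q(V_z,z)$. Proposition 1 applies to every pair of assignments, with uniform constants. It suffices to treat small $\delta$. Set $h=\delta^{1/(2s+3)}$.

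**Part (a).** Let $p\in C_c^\infty(-1,1)$ have integral one and vanishing moments of orders $1,\dots,s-1$. Put $p_h(t)=h^{-1}p\{(t-t_0)/h\}$, and define the random function
$$\Psi_z(u)=Y(Q(u,z))\,p_h(Q(u,z))\,\partial_zQ(u,z).$$
The quantity $\int_0^1\mathbb E\Psi_z(V_z)\,dz$ is determined by the observed distribution.

By large support and a change of variables, $\int_0^1\Psi_z(u)\,dz=\int p_h(t)Y(t)\,dt$ for every $u$. Hence
$$\int_0^1\mathbb E\Psi_z(V_0)\,dz=\int p_h(t)\mu(t)\,dt=\mu(t_0)+O(h^s).$$
The derivative $\Psi_z'$ is $O(h^{-2})$, and it vanishes outside a nonrandom interval $J_z$ of length $O(h)$. Let $m_z(u)=\Pr(V_0\le u<V_z)$. By Proposition 1 and the Cauchy–Schwarz inequality,
$$\mathbb E|\Psi_z(V_z)-\Psi_z(V_0)|\lesssim h^{-2}\int_{J_z}m_z(u)\,du\lesssim h^{-3/2}\delta^{1/2}=h^s.$$
So $\mu(t_0)$ is within $O(h^s)$ of an identified quantity. The same holds for $\mu(t_1)$.

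**Part (b).** Take $\psi$ as in S3 and a nonzero $\chi\in C_c^\infty((0,1)^2)$ with $\chi\ge0$. For a small constant $\alpha\ne0$, let
$$G(u,e,z)=\alpha h^s\,\psi\{(Q(u,z)-t_0)/h\}\,\chi(u,e).$$
Starting from a uniform point at $z=0$, solve
$$\frac{dV}{dz}=\partial_eG,\qquad\frac{d\varepsilon}{dz}=-\partial_uG.$$
This vector field is smooth and divergence free, and it vanishes near the boundary of the square. By Liouville's theorem, $(V,\varepsilon)$ is uniform at every $z$.

Set $T(z)=Q(V(z),z)$. For small $|\alpha|$, its derivative $\partial_zQ+\partial_uQ\,\partial_eG$ is positive. We may therefore regard $(V,\varepsilon)$ as a function of the dose. It is constant on each side of the window $|t-t_0|<h$, which every individual crosses. Define $Y(t)=g_0(t,V(t),\varepsilon(t))$. This model is monotone and reproduces the observed distribution at every $z$.

Let $x=(t-t_0)/h$. Let $c_1=1/\partial_zQ$ and $c_2=\partial_uQ/\partial_zQ$, viewed as smooth positive functions of $(u,t)$. The equations become
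$$\frac{dV}{dx}=\alpha h^{s+1}\frac{c_1\psi(x)\,\partial_e\chi}{1+\alpha h^sc_2\psi(x)\,\partial_e\chi},\qquad \frac{d\varepsilon}{dx}=-\alpha h^s\frac{c_2\psi'(x)\chi+hc_1\psi(x)\,\partial_u\chi}{1+\alpha h^sc_2\psi(x)\,\partial_e\chi}.$$
Each right-hand side is $\alpha h^s$ times a function of $(x,V,\varepsilon)$ with uniformly bounded derivatives. Repeated differentiation shows that the $x$-derivatives of $(V,\varepsilon)$ of orders $1,\dots,s$ are $O(\alpha h^s)$. The corresponding $t$-derivatives are thus $O(\alpha)$. Since the derivative bounds on $g_0$ are slack, Assumption 6(ii) holds for small $|\alpha|$.

Across the window, the arguments of $c_1$, $c_2$ and $\chi$ change by $O(h)$. Freezing them at $t_0$ and at the initial value of $(V,\varepsilon)$ gives
$$V(x)-V(-1)=\alpha h^{s+1}\Big\{c_1\,\partial_e\chi\int_{-1}^x\psi+O(h)\Big\},\qquad \varepsilon(x)-\varepsilon(-1)=-\alpha h^s\{c_2\chi\,\psi(x)+O(h)\}.$$
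The rank displacement is therefore $O(\alpha h^{s+1})$ inside the window. Because $\int\psi=0$, it is $O(\alpha h^{s+2})$ beyond the window. At any given $z$, the window contains a fraction $O(h)$ of individuals. Hence
$$\mathbb E(V_z-V_0)^2\lesssim\alpha^2h^{2s+3}=\alpha^2\delta.$$
The triangle inequality and Proposition 1 give Assumption 6(iii) for small $|\alpha|$.

Finally, relative to the benchmark, $\mu(t_0)$ changes by
$$-\alpha h^s\iint c_2(u,t_0)\,\chi(u,e)\,\partial_eg_0(t_0,u,e)\,du\,de+O(h^{s+1}),$$
whereas $\mu(t_1)$ changes by $O(h^{s+1})$. The integral is positive, and the benchmark is itself admissible. The width is therefore $\gtrsim h^s=\delta^{s/(2s+3)}$. ∎

## References

Chernozhukov, V., Fernández-Val, I., Han, S., and Wüthrich, K. (2024). Estimating causal effects of discrete and continuous treatments with binary instruments. arXiv:2403.05850.

Chernozhukov, V., and Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica* 73, 245–261.

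D'Haultfœuille, X., and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83, 1199–1210.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Gunsilius, F. (2019). A path-sampling method to partially identify causal effects in instrumental variable models. arXiv:1910.09502.

Hoderlein, S., Holzmann, H., Kasy, M., and Meister, A. (2017). Corrigendum: Instrumental variables with unrestricted heterogeneity and continuous treatment. *Review of Economic Studies* 84, 964–968.

Imbens, G. W., and Newey, W. K. (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77, 1481–1512.

Ishihara, T. (2021). Partial identification of nonseparable models using binary instruments. *Econometric Theory* 37, 817–848.

Kasy, M. (2011). Identification in triangular systems using control functions. *Econometric Theory* 27, 663–671.

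Kolesár, M., Montiel Olea, J. L., and Roth, J. (2025). Evaluating counterfactual policies using instruments. arXiv:2512.24096.

Noack, C. (2021). Sensitivity of LATE estimates to violations of the monotonicity assumption. Working paper.

Sternberg, S. (1957). Local contractions and a theorem of Poincaré. *American Journal of Mathematics* 79, 809–824.

Tan, J., Blanchet, J., and Syrgkanis, V. (2026). Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport. arXiv:2604.12263.

Tian, Z., Liu, L., Liu, Y., and Wu, P. (2026). Partial identification under imperfect compliance via cross-world correlation restriction. arXiv:2611.32615.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83, 1185–1197.
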